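\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{booktabs}
\usepackage{paralist}

\newcommand{\xmark}{\text{\sffamily x}}
\newcommand{\cmark}{\checkmark}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rank}{\mathrm{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Splitting and Merging Monotonicity in Participatory Budgeting with Cumulative Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In participatory budgeting with cumulative votes, each voter divides a coin among projects with integer costs. Skowron, Slinko, Szufa, and Talmon asked whether a proportional rule can keep a funded project funded, at least in part, when it is split, merged with other funded projects, or given more support. We show that the first two requirements alone exclude every approximation of their strong proportionality axiom, provided that the rule is weakly efficient: it never prefers a project to an equally expensive one that every voter values more. Under every such rule, for any number $n \geq 2$ of voters and any budget, there is an election in which some $n-1$ voters together receive at most one project of cost~$1$, although there are enough unanimously supported projects of cost~$1$ to fill the budget. This bound is tight. It also holds if weak efficiency is replaced by support monotonicity, for neutral rules that have no ties on generic elections. In contrast, the intermediate proportionality axiom of Skowron et al.\ is compatible with all three monotonicity axioms.
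\end{abstract}

\section{Introduction}

In Participatory Budgeting (PB) the residents of a city vote on which projects should be paid for from a common budget. The boundaries of these projects are to some extent arbitrary. The renovation of a park can appear on the ballot as one proposal, or as separate proposals for the paths, the benches, and the playground. One would like the decision to be robust to such choices. One would also like it to be proportional, so that a large group of residents has a large part of the budget spent on projects that it supports.

Skowron, Slinko, Szufa, and Talmon~\cite{sst} studied both goals for cumulative votes, where each voter divides one coin among the projects. They considered three monotonicity axioms:
\begin{inparaenum}[(1)]
\item if a funded project is split, then at least one part is funded;
\item if funded projects are merged, then the result is funded; and
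\item if a voter moves support to a funded project, then it stays funded.
\end{inparaenum}
They also introduced proportionality axioms for groups of voters who support the same list of projects. Proportional Representation (PR) gives such a group its whole list, if its share of the budget pays for it. Strong-PR also covers longer lists, and requires spending on the list until no further project fits into the share. Their Minimal Transfers rules satisfy Strong-PR, but none of their six rules is monotone under both splitting and merging. They left open whether some proportional rule satisfies all three monotonicity axioms.

If the axioms conflict, one may still hope for a compromise, such as a monotone rule that gives each group a tenth of its share, or one that protects only large majorities. We show that there is no such compromise. Our only further assumption is \emph{weak efficiency}: the rule does not select a project while rejecting another of the same cost to which every voter gives strictly more. For $n \geq 2$ voters, integer costs, and any budget $L$, we prove the following.

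\begin{itemize}
\item Every weakly efficient rule that is splitting and merging monotone sometimes spends at most \emph{one} unit of money on the projects supported by any of some $n-1$ voters, although more than $L$ projects of cost $1$ are supported by everybody (Theorem~\ref{thm:one}).

\item If these $n-1$ voters must support exactly the same list, as in Strong-PR, then they can be held to three units (Theorem~\ref{thm:three}). Thus no positive fraction of Strong-PR is attainable.

\item Both bounds hold for rules that satisfy the three monotonicity axioms, are neutral, and have no ties on generic elections (Corollary~\ref{cor:main}).

\item The bound of one unit is tight. Some rule with all the above properties satisfies justified representation, and another satisfies PR (Theorem~\ref{thm:positive}).
\end{itemize}
So the question of Skowron et al.\ has a positive answer for PR. For Strong-PR, among neutral rules without generic ties, the answer is negative even up to an arbitrary factor. We allow rules to report ties, and Theorems~\ref{thm:one} and~\ref{thm:three} do not rely on tie-breaking. In this model each of their three assumptions is needed, since any two are compatible with exact Strong-PR (Proposition~\ref{prop:pairs}).

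The idea of the proof is as follows. Suppose that any $n-1$ voters always receive two units. We merge the winning bundle into one project and split it into an expensive piece, supported by a single voter, and a piece of cost~$1$, supported by the others. If the rule keeps the expensive piece, then it must add two units for the others. After the next merge and split the expensive piece has therefore grown, and this cannot go on for long. The rule may escape by keeping the cheap piece. We limit these escapes with a ladder of competing projects, whose support grows quickly with their cost. The ladder forces each escape to continue with less popular material than before, and eventually the rule runs out of options.

\section{Related Work}

Splitting and merging monotonicity were introduced for approval ballots by Talmon and Faliszewski~\cite{tf}; see also the survey of Rey et al.~\cite{survey}. There, all parts of a split project keep all of its supporters. We use the version of Skowron et al.~\cite{sst}, in which each voter may divide her support among the parts in any way. This difference matters for our results (Remark~\ref{rem:splits}).

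Recent work on these operations concerns specific rules for approval ballots. Flanigan et al.~\cite{cost} show that the Method of Equal Shares and sequential Phragm\'en fail a strong form of splitting monotonicity. Faliszewski et al.~\cite{merge} determine under which common rules the proposers of losing projects can profit from merging them.

The closest impossibility result that we know of is due to Peters et al.~\cite{pps}. They give two elections that differ only in prices and in which proportionality requires different outcomes, so that Proportional Approval Voting and its variants are not proportional in PB. Peters and Skowron~\cite{ps} prove related limits for welfarist committee rules. These results restrict the information that a rule may use, whereas our rules may depend on the entire election.

Justified representation is due to Aziz et al.~\cite{jr} and was adapted to PB in~\cite{alt}. Like Strong-PR, our lower bounds measure the money spent on a group. They do not exclude approximate guarantees on the utility of the group, of the kind studied by Fain et al.~\cite{fms}.

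\section{Formal Model}

A \emph{budgeting scenario} $E = (P, V, c, L)$ consists of a finite set $P$ of projects, voters $V = \{1, \ldots, n\}$, positive integer costs $c(p)$, and a positive integer budget $L$. Voter $i$ gives each project a weight $v_i(p) \geq 0$, and her weights sum to~$1$. She \emph{supports} $p$ if $v_i(p) > 0$. Costs and weights extend additively to sets. We write $N(B)$ for the set of voters who support some project in $B \subseteq P$, and we call $\sum_i v_i(B)$ the \emph{total support} of $B$.

A \emph{rule} returns a nonempty family of \emph{winning bundles} $B \subseteq P$, each with $c(B) \leq L$. A project is \emph{funded} if it belongs to at least one winning bundle. A rule is \emph{resolute} if there is always exactly one winning bundle. It is \emph{neutral} if renaming the projects renames the winning bundles accordingly.

Call a scenario \emph{generic} if each project has a supporter, some project is supported by everybody, and the ballots can be rescaled, each by its own positive factor, so that all positive weights are algebraically independent over~$\mathbb{Q}$. Informally, such a scenario has no numerical coincidences. A rule is \emph{decisive} if it has exactly one winning bundle in each generic scenario.

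\section{Axiomatic Properties}

For resolute rules, the three monotonicity axioms, PR, and Strong-PR below are those of~\cite{sst}. Table~\ref{table:axioms} summarizes our results.

\begin{table}[t]
\centering
\small
\begin{tabular}{lcccc}
\toprule
 & JR & PR & $\alpha$-Strong-PR & Strong-PR \\
\midrule
Splitting, merging & \cmark & \cmark & \cmark & \cmark \\
Splitting, weak efficiency & \cmark & \cmark & \cmark & \cmark \\
Merging, weak efficiency & \cmark & \cmark & \cmark & \cmark \\
\midrule
Splitting, merging, weak efficiency & \cmark & \cmark & \xmark & \xmark \\
Splitting, merging, support$^*$ & \cmark & \cmark & \xmark & \xmark \\
\bottomrule
\end{tabular}
\caption{Existence of a rule, possibly with ties, that satisfies the axioms of a row and the axiom of a column. Here $\alpha \in (0,1]$ is arbitrary. The starred row concerns neutral and decisive rules.}
\label{table:axioms}
\end{table}

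\subsection{Monotonicity Axioms}

To \emph{merge} a nonempty set $S$ of projects is to replace it by one project with cost $c(S)$ and weights $v_i(S)$. To \emph{split} a project is to perform the inverse operation.

\begin{definition}[Monotonicity]
A rule satisfies
\begin{enumerate}
\item \emph{splitting monotonicity} if, whenever a funded project is split, at least one of its parts is funded in the new scenario;
\item \emph{merging monotonicity} if, whenever a nonempty subset of a winning bundle is merged, the merged project is funded in the new scenario;
\item \emph{support monotonicity} if a funded project stays funded whenever one voter increases its weight and increases no other weight.
\end{enumerate}
\end{definition}

We say that $p$ \emph{dominates} $q$ if $c(p) = c(q)$ and $v_i(p) > v_i(q)$ for every voter~$i$.

\begin{definition}[Weak efficiency]
A rule is \emph{weakly efficient} if, whenever $p$ dominates $q$, each winning bundle that contains $q$ also contains $p$.
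\end{definition}

Weak efficiency follows from weak Pareto optimality, but it does not oblige a rule to spend any money. It is also closely tied to support monotonicity.

\begin{lemma}\label{lem:swap}
A neutral, decisive, and support monotone rule is weakly efficient on generic scenarios.
\end{lemma}

\begin{proof}
Let $B$ be the unique winning bundle of a generic scenario $E$, and let $p$ dominate $q \in B$. One after another, let each voter $i$ move the amount $v_i(p) - v_i(q)$ from $p$ to $q$. Project $q$ stays funded. The final scenario is $E$ with the names of $p$ and $q$ exchanged. By neutrality $p$ is funded in $E$, so $p \in B$.
\end{proof}

\subsection{Proportional Representation}

For $\ell \in \{1, \ldots, L\}$, an \emph{$\ell$-party with list $P'$} is a set of at least $\ell n / L$ voters, each of whom supports exactly the projects in $P'$.

\begin{definition}[Proportionality]
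Let $\alpha \in (0,1]$. A rule satisfies each of the following axioms if the stated condition holds for all scenarios and all winning bundles $B$.
\begin{enumerate}
\item \emph{PR}: if an $\ell$-party has list $P'$ and $c(P') \leq \ell$, then $P' \subseteq B$.
\item \emph{$\alpha$-Strong-PR}: if an $\ell$-party has list $P'$, then $c(p) + c(B \cap P') > \alpha \ell$ for each $p \in P' \setminus B$. \emph{Strong-PR} is the case $\alpha = 1$.
\item \emph{Justified Representation (JR)}: if all voters in $V'$ support a project $p$ with $c(p) \leq |V'| L / n$, then some voter in $V'$ supports a project in $B$.
\end{enumerate}
\end{definition}

\section{Lower Bounds}

We first describe a construction that is common to both lower bounds. Fix $n \geq 2$, a budget $L$, and a rule that is splitting monotone, merging monotone, and weakly efficient on generic scenarios.

In this section we leave the ballots unnormalized. This is harmless, because splits and merges preserve the total weight of each voter, and domination only compares weights within a ballot.

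\subsection{The Ladder}

Set
\begin{align*}
T = 2L(L+1)^{n(L+1)} + 1 \qquad \text{and} \qquad W = 2L^T .
\end{align*}
For each $k \in \{1, \ldots, L\}$, the initial scenario has $L(T+1)+1$ projects of cost $k$, called \emph{rungs}. Each voter gives each rung of cost $k$ a weight in the open interval $(W^k, 2W^k)$. We choose these weights algebraically independent, so the scenario is generic.

We will change the scenario in at most $T$ \emph{rounds}. A round removes at most $L$ rungs and does not alter the other rungs. Hence more than $L$ rungs of each cost are present at all times.

\begin{lemma}\label{lem:ceiling}
In a generic scenario that arises in this way, no project $p$ with $v_i(p) \leq W^{c(p)}$ for all voters $i$ is funded.
\end{lemma}

\begin{proof}
We may assume that $c(p) \leq L$. Every rung of cost $c(p)$ dominates $p$. A winning bundle containing $p$ would thus contain more than $L$ projects.
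\end{proof}

The rounds create projects that we call \emph{pieces}. For bookkeeping, each rung or piece $p$ has a \emph{level} $\lambda_i(p) \in \{0, \ldots, L\}$ for each voter $i$. All levels of a rung of cost $k$ equal $k$. After $t$ rounds, all rungs and pieces will satisfy
\begin{equation}\label{eq:inv}
v_i(p) \leq 2L^t \, W^{\lambda_i(p)}, \quad \text{and} \quad v_i(p) > 0 \text{ whenever } \lambda_i(p) > 0 .
\end{equation}
This holds for $t = 0$. We define
\begin{align*}
\rank(p) = \max_{i \in V} \big( n \lambda_i(p) + i \big) \leq n(L+1) .
\end{align*}
The maximum is attained by a unique voter, the \emph{head} of $p$. She is the last of the voters with the highest level on $p$. A rung of cost $k$ has rank $n(k+1)$, and every project with a level above $k$ has a larger rank.

\subsection{Regrouping a Bundle}

Let $B$ be a winning bundle that consists of rungs and pieces, with $c(B) \geq 2$ and $|N(B)| \geq 2$. We \emph{regroup} $B$ in two steps.

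\begin{description}
\item[Merge.] Merge $B$ into a project $x$, and set $\lambda_j(x) = \max_{p \in B} \lambda_j(p)$ for each voter $j$. Let $i$ be the head of $x$.

\item[Split.] Split $x$ into a \emph{long} piece $y$ of cost $c(B) - 1$ and a \emph{short} piece $z$ of cost~$1$. The weight and the level of voter $i$ go to $y$. The weights and the levels of all other voters go to $z$. The remaining weights and levels of $y$ and $z$ are $0$.
\end{description}

If $N(B) = V$, then we may instead regroup \emph{with crumbs}. In this variant of the split, each voter puts a positive amount smaller than $1$, a \emph{crumb}, on the piece that would get nothing from her. She puts the positive remainder of her weight on the other piece. The crumbs are chosen algebraically independent over the field generated by the current weights. The levels are the same in both variants.

The \emph{size} $s(p)$ of a long piece is the cost with which it was created, and the size of a short piece is $0$. Thus $s(p) < L$. We measure progress by the potential
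\begin{align*}
\Phi = \sum_{\text{pieces } p} \big( L - s(p) \big) \, (L+1)^{\rank(p)} .
\end{align*}
This is a numerical form of the multiset orderings used in termination proofs~\cite{dm}.

\begin{lemma}\label{lem:round}
Suppose that the scenario is generic and satisfies~\eqref{eq:inv} for some $t < T$, and that we regroup $B$ in either variant.
\begin{enumerate}
\item[(a)] The new scenario is generic, satisfies~\eqref{eq:inv} for $t+1$, and has a funded piece.
\item[(b)] Suppose that $B$ contains a piece, and let $q$ have the largest rank in $B$. Then $q$ is a piece. If, moreover, $c(B) - 1 > s(q)$, then $\Phi$ decreases.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)}: Sums over disjoint nonempty sets of algebraically independent numbers are algebraically independent. So the scenario is generic after the merge. By merging monotonicity, $x$ is funded. Since $|B| \leq L$, each voter $j$ has
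\begin{align*}
v_j(x) \leq 2L^{t+1} \, W^{\lambda_j(x)} \leq W^{\lambda_j(x) + 1} .
\end{align*}
By Lemma~\ref{lem:ceiling}, some level of $x$ is at least $c(x)$. In particular, the head $i$ has
\begin{equation}\label{eq:head}
\lambda_i(x) \geq c(B) \geq 2 .
\end{equation}
Hence $v_i(x) > 0$ by~\eqref{eq:inv}, and $y$ has a supporter. So does $z$, as $|N(B)| \geq 2$. Both variants of the split preserve algebraic independence, so the new scenario is generic. Condition~\eqref{eq:inv} for $t+1$ passes from $x$ to $y$ and $z$, because each positive level stays with a positive weight and crumbs are smaller than $1$. By splitting monotonicity, $y$ or $z$ is funded.

\textbf{(b)}: Let $r = \rank(q) = \rank(x)$. As $B$ contains a piece, each rung in $B$ costs less than $c(B)$. By~\eqref{eq:head} such a rung has rank below $r$, so $q$ is a piece.

We have $\rank(y) = r$. Also $\rank(z) < r$, since only voter $i$ attains the rank of $x$, and her level drops from at least $2$ to $0$. The regrouping removes $q$, possibly with other pieces, and it adds $y$ and $z$. If $s(y) = c(B) - 1 > s(q)$, then the change in $\Phi$ is at most
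\begin{align*}
-(L+1)^r + L(L+1)^{r-1} < 0 . \tag*{\qedhere}
\end{align*}
\end{proof}

After the first regrouping there are two pieces, so $\Phi \leq T - 1$. From then on $\Phi$ is always a positive integer. Consequently, \emph{it is impossible to play $T$ rounds so that every round after the first decreases $\Phi$}.

\subsection{One Unit for All but One Voter}

\begin{theorem}\label{thm:one}
Let $\calR$ be splitting monotone, merging monotone, and weakly efficient (at least on generic scenarios). For all $n \geq 2$ and all $L$ there are a scenario with $n$ voters and budget $L$, a winning bundle $B$, and a voter $i$ such that:
\begin{enumerate}
\item more than $L$ projects of cost $1$ are supported by all voters; and
\item the projects in $B$ that have a supporter other than $i$ cost at most $1$ in total.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume otherwise. The rungs of cost $1$ ensure the first condition in all our scenarios. So, for each voter $i$, each winning bundle spends at least $2$ on projects with a supporter other than $i$. In particular, each winning bundle $B$ has $c(B) \geq 2$ and $|N(B)| \geq 2$.

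Each round consists of one regrouping without crumbs. In the first round we regroup any winning bundle. In each later round we regroup a winning bundle $B$ that contains a piece, which exists by Lemma~\ref{lem:round}(a). Let $q$ have the largest rank in $B$. By Lemma~\ref{lem:round}(b), it is a piece.

If $q$ is short, then $c(B) - 1 \geq 1 > s(q)$. If $q$ is long, then it has a single supporter. Our assumption, applied to this voter, gives $c(B \setminus \{q\}) \geq 2$, and so $c(B) - 1 > c(q) = s(q)$. Thus each of the rounds $2, \ldots, T$ decreases $\Phi$, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:one} can be read as a dictatorship result. Fix $n, L \geq 2$. Say that a rule \emph{protects} a coalition if, in all scenarios that satisfy the first condition, each winning bundle spends at least $2$ on projects with a supporter in the coalition. Under the assumptions of the theorem, all protected coalitions contain a common voter. Conversely, the rule that maximizes $v_i(B)$ subject to the budget satisfies these assumptions, by the argument in the proof of Theorem~\ref{thm:positive}, and it protects every coalition that contains $i$.
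\end{remark}

\subsection{Three Units for a Party}

For $n > 2$, the voters who lose out in Theorem~\ref{thm:one} need not support the same list, so Strong-PR may not apply to them. To obtain a party, we keep every project supported by everybody, except for one project during a part of each round.

\begin{theorem}\label{thm:three}
Let $\calR$ be splitting monotone, merging monotone, and weakly efficient (at least on generic scenarios). For all $n \geq 2$ and all $L$ there are a scenario with $n$ voters and budget $L$, and a winning bundle $B$, such that:
\begin{enumerate}
\item more than $L$ projects of cost $1$ are supported by all voters; and
\item some $n-1$ voters support exactly the same set $P'$, and $c(B \cap P') \leq 3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume otherwise. Then, in all our scenarios, whenever $n-1$ voters support the same set, each winning bundle spends at least $4$ on this set.

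We always regroup with crumbs. We also create \emph{scraps}, which are projects of cost $1$ with all weights below $1$. Scraps are not pieces, and by Lemma~\ref{lem:ceiling} they are never funded. Between rounds we maintain two further conditions:
\begin{inparaenum}[(i)]
\item all voters support all projects; and
\item each long piece $p$ has $c(p) = s(p) \geq 3$, and gets only crumbs from the voters other than its head.
\end{inparaenum}

In the first round we regroup any winning bundle. It costs at least $4$, so both conditions hold afterwards. At the start of each later round some piece is funded, and we choose $B$ as follows.

\textbf{Case 1: no long piece is funded.} Let $B$ be a winning bundle that contains a piece. All pieces in $B$ are short, and $c(B) \geq 4$ by (i).

\textbf{Case 2: a long piece $p$ is funded.} Let $i$ be its head. We split $p$ into a scrap and a project $p'$ of cost $c(p) - 1 \geq 2$. The scrap takes the entire weight of all voters other than $i$, and a new crumb from $i$. Project $p'$ takes the rest of the weight of $i$. We regard $p'$ as a long piece with the levels and the size of $p$, so $s(p') = c(p') + 1$. This split preserves genericity, condition~\eqref{eq:inv}, and the value of~$\Phi$.

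The scrap is not funded, so by splitting monotonicity some winning bundle $B$ contains $p'$. The voters other than $i$ now support exactly the projects other than~$p'$. Hence $c(B \setminus \{p'\}) \geq 4$.

In both cases $B$ consists of rungs and pieces, contains a piece, costs at least~$4$, and has $N(B) = V$. We finish the round by regrouping $B$. In Case~2 this removes $p'$, so in both cases (i) and (ii) hold again. Let $q$ be a project of the largest rank in $B$, which is a piece by Lemma~\ref{lem:round}(b).
\begin{itemize}
\item If $q$ is short, then $c(B) - 1 \geq 3 > s(q)$.
\item If $q = p'$, then $c(B) - 1 \geq c(p') + 3 > s(q)$.
\item If $q$ is any other long piece, then we are in Case~2, and $c(B) - 1 \geq c(q) + c(p') - 1 > c(q) = s(q)$.
\end{itemize}
Thus each of the rounds $2, \ldots, T$ decreases $\Phi$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\calR$ be splitting and merging monotone. Suppose that $\calR$ is weakly efficient, or that it is neutral, decisive, and support monotone. Then the conclusions of Theorems~\ref{thm:one} and~\ref{thm:three} hold. In particular, $\calR$ fails $\alpha$-Strong-PR for every $\alpha \in (0,1]$, and it does so for every fixed number $n \geq 2$ of voters.
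\end{corollary}

\begin{proof}
By Lemma~\ref{lem:swap}, both theorems apply. Choose $L$ so that $\ell = \lfloor L/2 \rfloor$ satisfies $\alpha \ell \geq 4$. The $n-1$ voters of Theorem~\ref{thm:three} form an $\ell$-party. Some project $p \in P'$ of cost $1$ is not in $B$, and $c(p) + c(B \cap P') \leq 4 \leq \alpha \ell$.
\end{proof}

\begin{remark}
The proofs of the two theorems use the budget only as an upper bound on the cost of winning bundles. They therefore apply to rules that may overspend by any finite amount depending only on $n$ and $L$. They use only splits into two parts. If the rule is weakly efficient on all scenarios, then genericity is not needed and all weights can be rational.
\end{remark}

\section{Matching Rules}

We now show that the bound in Theorem~\ref{thm:one} cannot be improved, and that none of its assumptions can be dropped.

\subsection{Rules with All Three Monotonicity Properties}

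Let $\varphi \colon [0,1] \to [0,1]$ be nondecreasing with $\varphi(0) = 0$, and let
\begin{align*}
f(B) = \frac{L}{n} \sum_{i \in V} \varphi\big(v_i(B)\big) - c(B) .
\end{align*}
The \emph{score} of $B$ is the pair $\big(f(B), \sum_i v_i(B)\big)$. The rule based on $\varphi$ returns all subsets of $P$ with the lexicographically largest score. Such a subset has $f(B) \geq f(\emptyset) = 0$, so it costs at most $L$. We consider two such rules.

\begin{description}
\item[Coverage-minus-Cost.] Here $\varphi(u) = 1$ for all $u > 0$. This is the Chamberlin--Courant objective~\cite{cc} with a charge for the money spent.
\item[Completion-minus-Cost.] Here $\varphi(1) = 1$, and $\varphi(u) = 0$ for all $u < 1$.
\end{description}

\begin{theorem}\label{thm:positive}
Both rules are neutral, decisive, and weakly efficient, and both satisfy splitting, merging, and support monotonicity. Coverage-minus-Cost satisfies JR. Completion-minus-Cost is resolute and satisfies PR.
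\end{theorem}

\begin{proof}
Neutrality is clear. The score depends only on $c(B)$ and the numbers $v_i(B)$, and it is strictly increasing in each $v_i(B)$. Replacing a project by one that dominates it raises the score, which gives weak efficiency.

\textbf{Splitting, merging}: We use the standard argument for maximizing rules (cf.~\cite{tf}). Split a member of a winning bundle, or merge some of its members. The resulting bundle has the old optimal score. Each bundle that avoids the new projects existed before, so its score is no larger. Hence some optimal bundle contains a new project.

\textbf{Support}: Let voter $i$ move weight to $p$. Then $v_i(B)$ does not decrease if $p \in B$, and does not increase if $p \notin B$. So if some optimal bundle contained $p$ before, then some optimal bundle contains $p$ afterwards.

\textbf{Decisiveness}: Suppose that $\sum_i (v_i(B) - v_i(B')) = 0$ in a generic scenario. The $i$th term is a rational function of the rescaled positive weights of voter $i$ alone. By algebraic independence the sum vanishes identically, so each term is a constant. This means that $\mathbf{1}_B - \mathbf{1}_{B'}$ equals that constant on all projects supported by $i$. As some project is supported by everybody, the constants are equal, and hence zero. As each project has a supporter, $B = B'$. So distinct bundles have distinct total supports, and the optimum is unique.

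\textbf{JR}: Suppose that $V'$ and $p$ witness a violation for a winning bundle $B$ of Coverage-minus-Cost. Adding $p$ changes $f$ by at least $|V'|L/n - c(p) \geq 0$ and increases the total support, a contradiction.

\textbf{PR}: Let $B$ win under Completion-minus-Cost, and let an $\ell$-party have a list $P' \not\subseteq B$ with $c(P') \leq \ell$. Adding $P' \setminus B$ changes $f$ by at least $\ell - c(P') \geq 0$ and increases the total support, a contradiction.

\textbf{Resoluteness}: For Completion-minus-Cost, $\varphi(v_i(B))$ indicates whether $B$ contains a fixed set. So $f$ is supermodular, and the union of its maximizers is a maximizer. No maximizer contains a project without supporters. Hence this union has a larger total support than every other maximizer.
\end{proof}

For $n, L \geq 2$ we have $(n-1)L/n \geq 1$. So, in the scenarios of Theorem~\ref{thm:one}, JR gives any $n-1$ voters at least one unit. One unit is therefore exactly what the rules of Corollary~\ref{cor:main} can guarantee to them.

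\subsection{Dropping One Assumption}

Let $\delta(S) = c(S) - \frac{L}{n} |N(S)|$. This function is supermodular. A bundle $B$ is \emph{affordable} if $\delta(S) \leq 0$ for all $S \subseteq B$. This is Hall's condition for the supporters to be able to pay for $B$ from equal shares of the budget, a requirement that comes from work on priceability~\cite{ps,bp}. An affordable bundle costs at most $L$.

\begin{proposition}\label{prop:pairs}
Any two of splitting monotonicity, merging monotonicity, and weak efficiency are satisfied by some rule, possibly with ties, that also satisfies Strong-PR.
\end{proposition}

\begin{proof}
All three rules below return only inclusion-maximal affordable bundles. We first show that such a bundle $B$ meets Strong-PR. Let $V'$ be an $\ell$-party with list $P'$, and suppose that $c(p) + c(B \cap P') \leq \ell$ for some $p \in P' \setminus B$. For each $S \subseteq B \cup \{p\}$ that contains $p$ we have
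\begin{align*}
c(S) \leq c(S \setminus P') + \ell \leq \frac{L}{n} \big( |N(S \setminus P')| + |V'| \big) \leq \frac{L}{n} |N(S)| ,
\end{align*}
since $N(S \setminus P')$ and $V'$ are disjoint subsets of $N(S)$. So $B \cup \{p\}$ is affordable, which contradicts maximality.

Note also that a project that dominates another is supported by everybody. Adding it to an affordable bundle preserves affordability as long as the total cost is at most $L$.

\textbf{Splitting and merging}: Return all maximal affordable bundles. A project $p$ is then funded if and only if $\delta(\{p\}) \leq 0$, and merging monotonicity follows. If $p$ is split into $S$, then $\sum_{q \in S} \delta(\{q\}) \leq \delta(\{p\})$, which gives splitting monotonicity.

\textbf{Merging and weak efficiency}: Return the affordable bundles of the largest total support. They are maximal, since each project in an affordable bundle has a supporter. Replacing a project by one that dominates it preserves affordability and increases the total support, so the rule is weakly efficient. Merging within a winning bundle preserves its affordability and its total support. It does not affect the bundles that avoid the merged project. So some optimal bundle contains this project.

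\textbf{Splitting and weak efficiency}: Examine the projects by increasing cost, and those of equal cost by decreasing total support. Accept a project if the accepted set stays affordable. Return the outcomes of all such orders. If $p$ dominates an accepted project, then $p$ was examined earlier, at a time when it fit in the budget. So $p$ was accepted too.

Now let $p$ be accepted under some order, and let $B$ be the set accepted before it. Split $p$ into a set $S$ of at least two parts, and keep the order of the other projects. The parts are cheaper than $p$, so they precede all projects that followed $p$. Suppose that no part is accepted. Then the projects that preceded $p$ are treated as before. So for each $q \in S$ there is a set $B_q \subseteq B$ with $\delta(B_q \cup \{q\}) > 0$. If $\delta(X) > 0$, $\delta(Y) > 0$, and $X \cap Y \subseteq B$, then
\begin{align*}
\delta(X \cup Y) \geq \delta(X) + \delta(Y) - \delta(X \cap Y) > 0 .
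\end{align*}
By induction, $\delta(B' \cup S) > 0$ for $B' = \bigcup_{q \in S} B_q$. Thus $\delta(B' \cup \{p\}) > 0$ in the original scenario, although $B \cup \{p\}$ is affordable, a contradiction.
\end{proof}

\begin{remark}\label{rem:splits}
The second rule in this proof is also monotone under those splits in which every part keeps all supporters of the original project. Indeed, such a split preserves the affordability and the total support of a winning bundle. So our lower bounds need splits that separate the supporters of a project.
\end{remark}

\section{Conclusion}

We studied how much proportionality is compatible with the monotonicity axioms proposed for cumulative votes. Consider rules that are splitting and merging monotone, and either weakly efficient or neutral, decisive, and support monotone. We found that:
\begin{itemize}
\item such a rule can give each party its whole list whenever the party can afford it;
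\item such a rule can give one project to each group that can afford a commonly supported one;
\item no such rule can promise two units of money to every group of $n-1$ voters, however large the budget and the supply of unanimously supported projects.
\end{itemize}
In particular, no weakly efficient variant of the Minimal Transfers rules can be made monotone under both splitting and merging while keeping a positive fraction of Strong-PR. We close with two questions that our arguments do not settle.

\paragraph{Coarse ballots}
Our scenarios have $L^{O(nL)}$ projects, and their weights differ by very large factors. If each voter has only $Q$ indivisible coins, what is the best attainable fraction of Strong-PR as a function of $Q$?

\paragraph{Decisive rules without efficiency}
The first rule in Proposition~\ref{prop:pairs} avoids our lower bounds, but it reports many ties. We do not know whether a decisive rule that violates weak efficiency can be splitting and merging monotone and satisfy $\alpha$-Strong-PR for some $\alpha > 0$.

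\end{document}
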